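\documentclass[reqno,letterpaper,oneside]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\vol}{\mathbf{vol}}
\newcommand{\cube}{\mathcal{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}

\title{On the $\ell_0$ Isoperimetric Coefficient of the Cube: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Fernandez's theorem that the $\ell_0$ isoperimetric
coefficient $\psi_\cube$ of an axis-aligned cube in $\R^n$ is $\Theta(n^{-1/2})$,
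in the explicit form $n^{-1/2}\le\psi_\cube\le 4n^{-1/2}$. The lower bound is a
single induction on the dimension, using only Fubini's theorem and the
inequality $4uv\le(u+v)^2$, and it holds in every product probability space.
We also give a short proof of the companion theorem for general sets:
$\psi_K\le 7n^{-1/2}$ whenever $K$ has finite positive volume.
\end{abstract}

\section{Introduction}

Coordinate Hit-and-Run (CHAR) samples from a convex body $K\subseteq\R^n$ by
repeatedly choosing a coordinate at random and resampling it while the others
are held fixed. The first polynomial bounds on its mixing time are due to Laddha
and Vempala \cite{LV} and to Narayanan and Srivastava \cite{NS}. They require a
warm start, an assumption later removed by Narayanan, Rajaraman and Srivastava
\cite{NRS}.

Two sets are \emph{axis-disjoint} if no line parallel to a coordinate axis meets
both, so that CHAR cannot move between them in one step. The analyses in
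\cite{LV,NRS} show that two large axis-disjoint subsets of $K$ must leave a
substantial part of $K$ uncovered. The following quantity measures this.

\begin{definition}\label{def:psi}
For $n\ge2$ and measurable $K\subseteq\R^n$ with $0<\vol(K)<\infty$, the
\emph{$\ell_0$ isoperimetric coefficient} of $K$ is
\[
\psi_K:=\inf_{A,B}\frac{\vol(K\setminus(A\cup B))}{\min\{\vol(A),\vol(B)\}},
\]
where $A,B$ range over axis-disjoint measurable subsets of $K$ of positive volume.
\end{definition}

Both analyses reduce, by tiling, to the case of an axis-aligned cube $\cube$.
Laddha and Vempala proved $\psi_\cube=\Omega(1/n)$ and asked for the true order.
Fernandez \cite{F23} gave the answer:
\begin{quote}
Axis-aligned cubes satisfy $\psi_\cube=\Theta(n^{-1/2})$, and every measurable
set $K$ of finite positive volume satisfies $\psi_K=O(n^{-1/2})$.
\end{quote}
The first statement saves a factor of $n$ in the mixing bounds of \cite{LV,NRS},
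and Wadia \cite{W} has used it to study Gibbs sampling from log-concave
distributions. More recent analyses of CHAR \cite{F26,KV} avoid tilings. The
isoperimetric inequality of \cite{F26} covers general convex bodies, but for the
cube it gives only $\psi_\cube=\Omega(n^{-2})$.

The purpose of this paper is to give a simple proof of Fernandez's theorem on
cubes, with explicit constants.

\begin{theorem}\label{thm:cube}
For every $n\ge2$ and every axis-aligned cube $\cube\subseteq\R^n$,
\[
\frac1{\sqrt n}\le\psi_\cube\le\frac4{\sqrt n}.
\]
\end{theorem}

The substance of the theorem is the lower bound. Its proof in \cite{F23} has four
stages: the two sets are compressed into opposite corners, one of them is
approximated by a union of grid boxes, Harper's isoperimetric theorem for Hamming
graphs \cite{H} replaces that union by a weighted Hamming ball, and the boundary
of the ball is estimated by a binomial inequality that is uniform in the bias. We
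need none of these stages. Instead we show, directly by induction on $n$, that the
\emph{product} of the volumes of two axis-disjoint subsets of the unit cube is at
most $O(\sqrt n)$ times the volume they leave uncovered.

Induction on the dimension is a classical way to prove such inequalities. The
closest earlier argument that we know of is that of Christofides, Ellis and
Keevash \cite[Section 2]{CEK} for the following consequence of an inequality of
Talagrand \cite{T}:
\begin{quote}
If a subset of $\{0,1\}^n$ has density $a$, then its outer vertex boundary has
density at least $\sqrt{2/n}\,a(1-a)$.
\end{quote}
Our induction has the same outline as theirs. Their argument relies on there being
two slices of equal weight, and the new point here is that keeping track of both
sets removes this restriction (see Remark~\ref{rem:CEK}). A related line of work
tensorizes functional inequalities for discrete gradients \cite{B,BG,HT}; see in
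particular \cite[Theorem 5.2]{M} for products of finite Markov chains. To reach
Theorem~\ref{thm:cube} along that route one would combine a tensorization theorem,
a functional inequality on a single factor, and a discretization. The proof below
involves only the volumes of the two given sets and of their slices.

We also shorten the proof of the second statement of \cite{F23}.

\begin{theorem}\label{thm:general}
For every $n\ge2$ and every measurable $K\subseteq\R^n$ with $0<\vol(K)<\infty$,
we have $\psi_K\le 7/\sqrt n$.
\end{theorem}

For this we keep Fernandez's construction, which cuts $K$ at the coordinate
medians and takes a majority vote with random signs. We replace its analysis
(a monotonicity lemma for correlations, the Berry--Esseen inequality, a variance
bound and a separate treatment of small $n$) by the Cauchy--Schwarz inequality.
Combining the two theorems gives $\psi_K\le7\psi_\cube$ for every such $K$.

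The paper is arranged as follows. Section~\ref{sec:prelim} fixes notation.
Sections~\ref{sec:ub} and~\ref{sec:lb} prove the upper and lower bounds of
Theorem~\ref{thm:cube}, and Section~\ref{sec:general} proves
Theorem~\ref{thm:general}. Section~\ref{sec:closing} discusses the constants.

\section{Preliminaries}\label{sec:prelim}

Sets $A,B$ are axis-disjoint exactly when every $x\in A$ differs from every
$y\in B$ in at least two coordinates. In particular they are disjoint, and in
dimension one at least one of them is empty. All sets are taken to be Borel.
This loses nothing, since a Lebesgue measurable set has a Borel subset of the same
volume and axis-disjointness passes to subsets. Translations and dilations do not
change $\psi_K$, so the only cube we need to consider is $Q:=[0,1]^n$.

For the upper bounds we put $m:=\lfloor n/2\rfloor$ and use some standard facts
about simple random walk, whose proofs are recalled in the appendix. The lower
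bound does not use them.

\begin{lemma}\label{lem:walk}
Let $m\ge1$, let $W$ be a sum of $2m$ independent uniform signs, and let
$p:=\bP[W=0]$. Then
\[
\frac1{2\sqrt m}\le p\le\min\left\{\frac12,\frac1{\sqrt{2m+1}}\right\},
\qquad \bE|W|=2mp,\qquad \bE W^2=2m.
\]
\end{lemma}

\section{Upper bound on \texorpdfstring{$\psi_\cube$}{the coefficient of the cube}}
\label{sec:ub}

As in \cite{F23}, the example is a majority vote. For $x\in Q$ let
$\sigma_i(x)=1$ if $x_i>1/2$ and $\sigma_i(x)=-1$ otherwise, and let
$F:=\sigma_1+\dots+\sigma_{2m}$. The values of $F$ are even, and changing one
coordinate changes $F$ by at most $2$. Hence $\{F>0\}$ and $\{F<0\}$ are
axis-disjoint. Each has volume $(1-p)/2$, so Lemma~\ref{lem:walk} gives
\begin{equation}\label{eq:ub}
\psi_\cube\le\frac{2p}{1-p}\le4p\le\frac4{\sqrt{2m+1}}\le\frac4{\sqrt n}.
\end{equation}

\section{Lower bound on \texorpdfstring{$\psi_\cube$}{the coefficient of the cube}}
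\label{sec:lb}

\subsection{Proof strategy}

We replace the minimum in Definition~\ref{def:psi} by a product, which is much
easier to average over slices. Put $\lambda_n:=\sqrt{2(n-1)}$.

\begin{lemma}\label{lem:product}
Let $n\ge1$, let $A,B\subseteq[0,1]^n$ be axis-disjoint sets of volumes
$a,b\ge0$, and let $c:=1-a-b$. Then
\[
4ab\le\lambda_n c.
\]
\end{lemma}

The theorem follows at once.

\begin{proof}[Proof of Theorem~\ref{thm:cube}]
The upper bound is \eqref{eq:ub}. For the lower bound, let $A,B$ be as in
Lemma~\ref{lem:product}, labelled so that $0<a\le b$. Since $a+b\le 2b$ and
$2a\le1$,
\[
2a=2a(a+b)+2ac\le4ab+c\le(1+\lambda_n)c.
\]
Since $(1+\lambda_n)^2\le2(1+\lambda_n^2)\le4n$, taking the infimum of $c/a$ gives
\begin{equation}\label{eq:lb}
\psi_\cube\ge\frac2{1+\lambda_n}\ge\frac1{\sqrt n},
\end{equation}
as required.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:product}: Slicing}

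\begin{proof}
We use induction on $n$. For $n=1$ one of the sets is empty and both sides
vanish. Let $n\ge2$. As $4ab\le(a+b)^2\le1$, we may assume that $c\le1/\lambda_n$.

For $t\in[0,1]$ let $A_t:=\{y\in[0,1]^{n-1}:(y,t)\in A\}$, define $B_t$ likewise,
and let $a_t,b_t$ be their $(n-1)$-dimensional volumes. By Fubini's theorem
$\int_0^1a_t\,dt=a$ and $\int_0^1b_t\,dt=b$. We use axis-disjointness twice.

First, $A_t$ and $B_t$ are axis-disjoint for each $t$. The induction hypothesis
gives $4a_tb_t\le\lambda_{n-1}(1-a_t-b_t)$, and so
\begin{equation}\label{eq:within}
4\int_0^1a_tb_t\,dt\le\lambda_{n-1}c.
\end{equation}

Second, $A_s$ and $B_t$ are disjoint for \emph{all} $s,t$, because $(y,s)$ and
$(y,t)$ differ in at most one coordinate. Hence $\alpha:=\sup_sa_s$ and
$\beta:=\sup_tb_t$ satisfy $\alpha+\beta\le1$. Thus $\alpha-a$ and $\beta-b$ are
nonnegative numbers with sum at most $c$, and their product is at most $c^2/4$.
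Expanding the integrand, we get
\begin{equation}\label{eq:across}
0\le\int_0^1(\alpha-a_t)(\beta-b_t)\,dt
=(\alpha-a)(\beta-b)-ab+\int_0^1a_tb_t\,dt.
\end{equation}

Combining \eqref{eq:within} and \eqref{eq:across},
\[
4ab\le\lambda_{n-1}c+c^2\le\Big(\lambda_{n-1}+\frac1{\lambda_n}\Big)c\le\lambda_nc,
\]
where the last step holds because
$\lambda_n-\lambda_{n-1}=2/(\lambda_n+\lambda_{n-1})\ge1/\lambda_n$.
\end{proof}

\begin{remark}\label{rem:CEK}
The induction in \cite{CEK} follows the quantity $a(1-a)$, and the loss at each
step is the variance of the slice densities. In $\{0,1\}^n$ these densities are
$a\pm\delta$ and the boundary has density at least $\delta$, so the loss is
quadratic in the size of the boundary. This fails in $Q$. For example, the set
$\{x_n>\varepsilon\}$ has outer boundary of volume $\varepsilon$, while its slice
volumes have variance $\varepsilon(1-\varepsilon)$. For the quantity $ab$ the loss
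is minus the covariance of $a_t$ and $b_t$. To bound this it is enough to control
how far $a_t$ and $b_t$ rise \emph{above} their means, which is just what
axis-disjointness provides. Expanding a nonnegative product as in
\eqref{eq:across} is a standard device, used for instance to prove the
Bhatia--Davis variance bound \cite{BD}.
\end{remark}

\subsection{A generalization to product spaces}

Koltchinskii observed that the theorem transfers to products of probability
spaces isomorphic to $[0,1]$; see \cite[Section 4.5]{F23}. Our proof of the lower
bound needs no assumption on the factors.

\begin{corollary}
Let $(\Omega,P)$ be a product of $n$ arbitrary probability spaces, and let
$A,B\subseteq\Omega$ be measurable sets such that each point of $A$ differs from
each point of $B$ in at least two coordinates. Then $C:=\Omega\setminus(A\cup B)$
satisfies
\[
4P(A)P(B)\le\sqrt{2(n-1)}\,P(C)
\qquad\text{and}\qquad
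P(C)\ge\frac{\min\{P(A),P(B)\}}{\sqrt n}.
\]
\end{corollary}

\begin{proof}
In the proof of Lemma~\ref{lem:product}, let $t$ range over the last factor and
integrate with respect to its measure. This gives the first inequality. The
second follows from it as in the proof of Theorem~\ref{thm:cube}.
\end{proof}

\section{Upper bound for general bodies}\label{sec:general}

For a general set $K$ the votes $\sigma_i$ need not be independent. Following
\cite{F23}, we multiply them by random signs. The resulting sum has mean zero on
$K$ for every choice of signs, so the usual second moment argument bounds the
measures of its positive set and its negative set simultaneously.

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Let $\mu$ be the uniform probability measure on $K$. Its coordinate marginals have
no atoms, so there are numbers $h_i$ with $\mu(x_i>h_i)=1/2$. Let $\sigma_i(x)=1$
if $x_i>h_i$ and $\sigma_i(x)=-1$ otherwise. For $z\in\{-1,1\}^{2m}$ define
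\[
F_z:=\sum_{i=1}^{2m}z_i\sigma_i,\qquad
u(z):=\min\{\mu(F_z>0),\mu(F_z<0)\}.
\]
Since $\int F_z\,d\mu=0$, each of the sets $\{F_z>0\}$ and $\{F_z<0\}$ carries
half of $\int|F_z|\,d\mu$. The Cauchy--Schwarz inequality on the smaller of the
two gives
\[
\frac12\int|F_z|\,d\mu\le u(z)^{1/2}\Big(\int F_z^2\,d\mu\Big)^{1/2}.
\]
Now choose $z$ uniformly at random. For each fixed $x$, the variable $F_z(x)$ is
distributed as $W$ in Lemma~\ref{lem:walk}. Taking expectations and using
Cauchy--Schwarz again, we obtain $mp\le(\bE u)^{1/2}(2m)^{1/2}$, that is,
\[
\bE u\ge mp^2/2.
\]
As in Section~\ref{sec:ub}, the sets $\{F_z>0\}$ and $\{F_z<0\}$ are
axis-disjoint. Some $z$ has $u(z)>0$, so $\psi_K$ is finite, and
$\psi_K\,u(z)\le\mu(F_z=0)$ for every $z$. Averaging gives $\psi_K\,\bE u\le p$.
Since $p\ge1/(2\sqrt m)$ and $m\ge n/3$, we conclude that
\[
\psi_K\le\frac2{mp}\le\frac4{\sqrt m}\le\frac{4\sqrt3}{\sqrt n}\le\frac7{\sqrt n}.
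\qedhere
\]
\end{proof}

\section{Closing remarks}\label{sec:closing}

The induction loses little in the constant. Stirling's formula gives
$p\sim\sqrt{2/(\pi n)}$, so the first inequalities in \eqref{eq:ub} and
\eqref{eq:lb} yield
\[
\sqrt2-o(1)\le\sqrt n\,\psi_\cube\le\sqrt{8/\pi}+o(1).
\]
The ratio of these two constants is $2/\sqrt\pi<1.13$. Our arguments leave two
questions unanswered.
\begin{enumerate}
\item Can the same induction, with $ab$ replaced by another function of the two
volumes, close this gap?
\item What is the least $q$ such that $\psi_K\le q\,\psi_\cube$ for all $n\ge2$
and all $K\subseteq\R^n$ of finite positive volume? We have shown that $q\le7$.
\end{enumerate}

\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:walk}}

\begin{proof}
Independence gives $\bE W^2=2m$. We have
$p=4^{-m}\binom{2m}m=\prod_{j=1}^m\frac{2j-1}{2j}\le\frac12$, and
\[
\frac{j-1}j\le\Big(\frac{2j-1}{2j}\Big)^2\le\frac{2j-1}{2j+1}.
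\]
Multiplying the left inequalities over $2\le j\le m$ gives $4p^2\ge1/m$.
Multiplying the right inequalities over $1\le j\le m$ gives $p^2\le1/(2m+1)$.
Finally, by symmetry and telescoping,
\begin{align*}
\bE|W|=\frac2{4^m}\sum_{j=m+1}^{2m}\big(j-(2m-j)\big)\binom{2m}j
&=\frac{4m}{4^m}\sum_{j=m+1}^{2m}\left[\binom{2m-1}{j-1}-\binom{2m-1}j\right]\\
&=\frac{4m}{4^m}\binom{2m-1}m=2mp.\qedhere
\end{align*}
\end{proof}

\end{document}
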